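# The Minimax Price of Continual Machine Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified unlearning requires a model updated after deletions to be hard to distinguish from a retrained model. When $M$ deletions arrive one at a time, the certificate may cover each release separately or the whole sequence of releases. Kuang and Xia (2026) found that, for Newton updates in a regular fixed-dimensional model, both certificates need asymptotically the same noise. This article shows that they are not equivalent in general and determines the gap. We study ridge-penalized smoothed Huber regression on data sets whose Newton residuals are at most $r$ and change by at most $d$ per deletion. We optimize over all unlearning algorithms whose memory is below a power of the sample size $n$, and we allow them to choose their retraining reference. At Gaussian certification level $\mu$, the minimax squared error per coordinate has order $r^2/\mu^2$ for separate certificates and $Mrd/\mu^2$ for the whole sequence. A Newton step with autoregressive Gaussian noise attains the second rate. The ratio of the rates can be as large as $M$, which yields an exponential separation in memory. An accuracy attainable with $O(\log n)$ bits under separate certificates requires $\Omega(\sqrt n)$ bits when the sequence is certified.

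## 1 Introduction

The owner of a trained model may be asked to remove some of its training records. Machine unlearning responds without repeating the training (Cao and Yang, 2015). A common method stores the fit and its Hessian, takes one Newton step when records are deleted, and hides the approximation error with noise (Guo et al., 2020; Sekhari et al., 2021). The stored summary is much smaller than the data.

Deletion requests recur, and each produces a new model. An observer who collects these models sees the *transcript*, which can reveal an approximation error that no single model reveals. With independent Gaussian noise, certifying $M$ releases jointly multiplies the required variance by a factor of order $M$.

Kuang and Xia (2026) removed this factor under their smoothness and sampling assumptions. They bounded the increments of the Newton residual and calibrated a Gaussian random walk to those increments. The resulting variance asymptotically equals that of a single release. They proved optimality among fixed Gaussian covariances and asked about covariances that adapt to deleted records and earlier releases.

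Their result raises a more basic question: is continual unlearning ever harder than unlearning once? A comparison of noise distributions cannot settle it. An algorithm could replace the Newton step by a better update, store a sketch or a subsample, or train privately. It could also certify against a slightly biased learner that is easier to imitate than exact retraining.

We answer the question with all these options allowed. If residuals are bounded by $r$ and their increments by $d$, certifying the transcript multiplies the minimax squared error by a factor of order
$$Md/r.$$
This is the number of times that the residual can cross its own range during the deletion process. It is constant for the bounds of Kuang and Xia, and it can equal $M$. Avoiding the factor requires memory polynomial in the sample size, whereas the Newton summary needs only logarithmic memory.

### 1.1 Related work

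Several recent analyses compare separate and joint certificates for particular algorithms. The closest is Kuang and Xia (2026), whose transcript criterion and residual classes we adopt. Shang et al. (2026) determine how many Newton iterations their sequential procedures need for pointwise and pathwise guarantees. Benarroch et al. (2026) calculate the extra noise that their procedure uses for a joint certificate. To our knowledge, no earlier result separates the two requirements for all algorithms with bounded memory.

Other work studies the resources needed for unlearning. Huang and Canonne (2023) give tight deletion capacities for unlearning through differential privacy. Ghazi et al. (2023), Cherapanamjeri et al. (2025), and Radić et al. (2026) study how much information must be stored. Regehr et al. (2026) and Xie et al. (2026) study optimal statistical accuracy. Our comparison holds the problem and the memory fixed and changes only the certificate.

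In differential privacy, Jain et al. (2023) prove a polynomial gap between a single release and continual observation. We borrow their idea of making successive releases expose different coordinates of a hidden vector. Their bound does not apply directly to unlearning. An unlearning algorithm receives the deleted record and need not protect the retained records, so it can maintain sums exactly.

Our test statistic comes from tracing arguments (Bun et al., 2014; Dwork et al., 2015). The memory step is the standard information argument for the indexing problem of one-way communication (see Kremer et al., 1999). Edmonds et al. (2020) and Nikolov and Tang (2024) prove related optimality results for Gaussian noise in private mean estimation. Our noise process is a discrete version of the Ornstein–Uhlenbeck noise that Hall et al. (2013) use for Sobolev classes.

### 1.2 Contributions

The main results are as follows.

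1. We determine the minimax error, up to absolute constants, under separate and transcript certification. The lower bounds allow arbitrary updates, summaries, and noise rules, and any retraining algorithm as the reference.
2. We obtain a factor $M$ separation in error and an exponential separation in memory between the two certificates.
3. We show that autoregressive noise is optimal throughout the range of increment bounds. In the middle of that range, independent noise and random walk noise both lose a factor $\sqrt M$.
4. We extend the transcript lower bound to $(\epsilon,\delta)$-certificates and to a certificate with no retraining reference. Under the latter, additive updates lose only a factor $(\log M)^2$, even without increment bounds.

### 1.3 Organization

Section 2 defines the algorithms, certificates, and data classes. Section 3 gives the upper bounds. Section 4 gives the lower bounds and their consequences, and Section 5 discusses limitations. The supplementary material contains the construction and all proofs.

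## 2 Continual unlearning with bounded memory

### 2.1 Problem setup

Let $D=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^p$ and $y_i\in\mathbb R$. For a deleted set $S$, define
$$
L_S(\beta)=\tfrac12\|\beta\|^2+\sum_{i\notin S}\rho(y_i-x_i^\top\beta),\qquad
\widehat\beta_S=\arg\min_\beta L_S(\beta),\qquad \widehat\beta=\widehat\beta_\varnothing .
$$
Unmarked vector norms are Euclidean.

**Assumption 2.1.** The loss $\rho$ is even and three times continuously differentiable. Its derivative $\psi$ satisfies $0\le\psi'\le1$, with $\psi(u)=u$ for $|u|\le1$ and $\psi'(u)=0$ for $|u|\ge2$.

Thus $\rho$ is a smoothed Huber loss. Write $c_\rho=\psi(2)\in[1,2]$.

Records are deleted one at a time, giving a path $S_1\subset\cdots\subset S_M$ with $|S_t|=t$. A deletion policy may choose each request using earlier releases. A *fixed path* is a policy that ignores them.

An *$s$-bit algorithm* computes a summary of $s$ bits from $D$ and a random seed, and then loses access to $D$. At step $t$ it receives the index and contents of the deleted record. It releases $Y_t\in\mathbb R^p$, which may be any function of the summary, the seed, and the requests so far. The seed, the computation, and the working memory during deletion are not charged. Some limit on the summary is necessary, since an algorithm that keeps $D$ can retrain.

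### 2.2 Separate and transcript certification

We use the Gaussian testing criterion of Dong et al. (2022), introduced for unlearning by Pandey et al. (2026). Write $P\approx_\mu Q$ if, in both directions, the tradeoff function between $P$ and $Q$ is at least that between $N(0,1)$ and $N(\mu,1)$. We need two known facts.

- **Post-processing** (Dong et al., 2022). If $P\approx_\mu Q$, then a single Markov kernel maps $N(0,1)$ to $P$ and $N(\mu,1)$ to $Q$. Applying a common kernel to $P$ and $Q$ preserves the relation.
- **Adaptive composition** (Smith and Thakurta, 2022). Suppose that, at every common history, the next releases of two procedures satisfy $\approx_{\mu_t}$, with $\mu_t$ determined by that history. If $\sum_t\mu_t^2\le\mu^2$ always holds, then their transcripts satisfy $\approx_\mu$.

Fix a class $\mathcal D$ of data sets. A *reference* assigns to each $D\in\mathcal D$ and each fixed path a random sequence $Y_1^{\rm re},\dots,Y_M^{\rm re}$. We impose one condition:
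$$
\mathbb E\,Y_t^{\rm re}\ \text{ depends only on the records retained at step }t. \tag{1}
$$
Any randomized learner with a finite mean, applied to the retained records, satisfies (1), however its runs are coupled over time. So does exact retraining with centered noise. In particular, the noise may be a sum of Gaussian increments whose covariances depend on deleted records and earlier releases.

An algorithm is *transcript certified* if there is a reference such that
$$
\mathcal L(Y_1,\dots,Y_M)\approx_\mu\mathcal L(Y_1^{\rm re},\dots,Y_M^{\rm re})
$$
for every $D\in\mathcal D$ and every fixed path. It is *separately certified* if $\mathcal L(Y_t)\approx_\mu\mathcal L(Y_t^{\rm re})$ for each $t$ instead.

These weak requirements strengthen our lower bounds. Our transcript upper bound meets the stricter requirement of Kuang and Xia (2026): it holds for every adaptive policy, and its reference is exact retraining with the same noise.

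### 2.3 Utility

Fix $1\le q\le p$, and let $\Pi$ project onto the last $q$ coordinates. We measure error by
$$
\operatorname{Pred}=\sup_{D\in\mathcal D}\ \sup_{\text{policies}}\ \max_{t\le M}\ \frac1q\,\mathbb E\|\Pi(Y_t-\widehat\beta_{S_t})\|^2 .
$$
This is the prediction error relative to exact retraining for test features with second moment $\Pi/q$. The case $q=1$ measures one coefficient, and $q=p$ gives the parameter error per coordinate.

Let $\mathfrak V_{\rm sep}(\mathcal D,s)$ be the infimum of $\operatorname{Pred}$ over separately certified $s$-bit algorithms. Let $\mathfrak V_{\rm tr}(\mathcal D,s)$ be the infimum over transcript certified ones.

### 2.4 Residual classes

The Newton update from the original fit and its residual are
$$
\widetilde\beta_S=\widehat\beta-\{\nabla^2L_S(\widehat\beta)\}^{-1}\nabla L_S(\widehat\beta),\qquad e_S=\widetilde\beta_S-\widehat\beta_S .
$$

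**Assumption 2.2.** The parameters satisfy $M\ge2$, $p\ge4M$, $0<\mu\le1$, and $0<r/M\le d\le r\le1$.

All data sets below satisfy $\|x_i\|,|y_i|\le(n/r)^6$. This bound serves only to make bit counts finite. Let $\mathcal D(r,d)$ contain those data sets for which
$$
\|e_S\|\le r,\qquad \|e_S-e_{S\setminus\{i\}}\|\le d\qquad(i\in S,\ |S|\le M).
$$
We prove the lower bounds on a subclass $\mathcal D_0(r,d)$, where the residual must also start small:
$$
\|e_S\|\le\frac{|S|}{4M}\min\{r,|S|d\},\qquad
\|e_S-e_{S\setminus\{i\}}\|\le\frac{|S|}{4M}\,d. \tag{2}
$$

## 3 Autoregressive noise and transcript certification

Independent noise uses only a residual bound, and a random walk uses only an increment bound. An autoregression can use both.

Consider any update $\widetilde\beta_S$ whose residual and increment at step $t$ have norms at most $r_t$ and $d_t$. Assume $0<d_t\le r_{t-1}+r_t$ for $t\ge2$. Release $Y_t=\widetilde\beta_{S_t}+Z_t$, where
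$$
Z_t=\phi_tZ_{t-1}+\sqrt{V(1-\phi_t^2)}\,G_t,\qquad
\phi_1=0,\qquad \phi_t=\frac{r_{t-1}+r_t-d_t}{r_{t-1}+r_t+d_t}\quad(t\ge2).
$$
The $G_t$ are independent $N(0,I_p)$ vectors, so each $Z_t$ has law $N(0,VI_p)$.

**Proposition 3.1.** *Let*
$$
V=\frac1{2\mu^2}\Big\{r_1^2+r_M^2+\sum_{t=2}^M(r_{t-1}+r_t)d_t\Big\}.
$$
*For every deletion policy, the transcripts of $\widetilde\beta_{S_t}+Z_t$ and $\widehat\beta_{S_t}+Z_t$ satisfy $\approx_\mu$.*

When $d_t=r_t-r_{t-1}$, the sum telescopes and $V$ equals the single-release variance $r_M^2/\mu^2$. Constant bounds give $V=\{r^2+(M-1)rd\}/\mu^2$. Rounding the Newton summary gives the following upper bounds.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, there is a constant $C_\rho$, depending only on the loss, such that $s\ge C_\rho p^2\log(np/r)$ implies*
$$
\mathfrak V_{\rm sep}(\mathcal D(r,d),s)\le\frac{8r^2}{\mu^2},\qquad
\mathfrak V_{\rm tr}(\mathcal D(r,d),s)\le\frac{24Mrd}{\mu^2}.
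$$

## 4 Optimality and separation

We first show that no algorithm with a small summary improves these rates. We then compare the memory needed by the two certificates and consider other certification criteria.

### 4.1 Minimax error

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, let $h=\lceil4qM^2/(\mu^2p)\rceil$ and suppose that*
$$
1\le s\le\mu^2p^{-12}\,n^{1/(2h)}. \tag{3}
$$
*Then, for an absolute constant $c>0$,*
$$
\mathfrak V_{\rm sep}(\mathcal D_0(r,d),s)\ge\frac{c\,r^2}{\mu^2},\qquad
\mathfrak V_{\rm tr}(\mathcal D_0(r,d),s)\ge\frac{c\,Mrd}{\mu^2}.
$$

With the other parameters fixed, the memory conditions of Theorems 3.2 and 4.1 both hold from order $\log n$ up to order $n^{1/(2h)}$. In this range, every class between $\mathcal D_0(r,d)$ and $\mathcal D(r,d)$ satisfies
$$
\mathfrak V_{\rm sep}\asymp\frac{r^2}{\mu^2},\qquad \mathfrak V_{\rm tr}\asymp\frac{Mrd}{\mu^2}.
$$
The table compares the transcript rate with the two mechanisms of Kuang and Xia (2026). Entries are orders in units of $r^2/\mu^2$.

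| Increment bound | Independent noise | Random walk | Minimax |
|---|---|---|---|
| $d=r/M$ | $M$ | $1$ | $1$ |
| $d=r/\sqrt M$ | $M$ | $M$ | $\sqrt M$ |
| $d=r$ | $M$ | $M^2$ | $M$ |

To leading order, their count-based bounds have the form $r_t=rt^2/M^2$ and $d_t=r(2t-1)/M^2$. The data sets obeying these bounds form a class between $\mathcal D_0(r,r/M)$ and $\mathcal D(r,2r/M)$. On that class, their random walk therefore has the optimal rate among all algorithms satisfying (3). This includes algorithms whose covariances adapt to deleted records and preceding releases.

The main obstacle in the proof is that the reference may be biased. A bias of size $r$ is no larger than the noise level, so the reference could simply ignore an unknown residual. We construct data sets on which the fit is a sum of many small terms. Their total is too large to ignore, and the retained data do not show which term was created by the latest deletions. The reference must therefore reflect that term, although the summary contains almost no information about it. Further deletions expose the term in about $Md/r$ independent pieces.

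### 4.2 Memory separation

Taking $d=r$ and $h=1$ in the two theorems gives the following result.

**Corollary 4.2.** *Under Assumptions 2.1 and 2.2, fix $M,\mu,r$, take $q=1$, and fix $p\ge4M^2/\mu^2$. On $\mathcal D(r,r)$, the following hold as $n\to\infty$.*

*(i) A separately certified algorithm attains $\operatorname{Pred}\le8r^2/\mu^2$ with $O(\log n)$ bits.*

*(ii) Every transcript certified algorithm with $\operatorname{Pred}<cMr^2/\mu^2$ needs $\Omega(\sqrt n)$ bits.*

For the full parameter error, with $q=p$ and any $p\ge4M$, the same statement holds with $n^{1/(2\lceil4M^2/\mu^2\rceil)}$ in place of $\sqrt n$.

The gap can decide whether consistency is possible. Let $M\to\infty$, with $\mu=q=1$, $p=4M^2$, $r=d=M^{-1/4}$, and $n$ a sufficiently large fixed power of $M$. With $n^{1/4}$ bits, the minimax prediction error tends to zero under separate certification and to infinity under transcript certification.

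### 4.3 Other certification criteria

The retraining reference can be removed altogether. Consider any two data sets in $\mathcal D$, with fixed paths that leave the same records at some step $\tau$ and delete the same records afterwards. Call an algorithm *$\mu$-erasing* if the two laws of $(Y_\tau,\dots,Y_M)$ always satisfy $\approx_\mu$. This protects earlier deletions from an observer who arrives at step $\tau$.

**Proposition 4.3.** *The transcript lower bound in Theorem 4.1 also holds in each of the following cases.*

*(i) The algorithm is $\mu$-erasing.*

*(ii) Its transcript is $(\epsilon,\delta)$-indistinguishable from that of a reference, where $\epsilon=\mu$ and $\delta\le\epsilon^2/(16qM)$, and the law of each reference release depends only on the retained records.*

Under erasure, a residual bound alone need not force the factor $M$. The next result applies to additive updates, such as the infinitesimal jackknife (Suriyakumar and Wilson, 2022). It requires no convexity and no increment bound.

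**Proposition 4.4.** *Let $\widehat\beta_S$ be any function of the retained records. Suppose that $\widehat\beta+\sum_{i\in S}v_i(D)$ is within $r$ of $\widehat\beta_S$ for all $D\in\mathcal D$ and $|S|\le M$. This update can be made $\mu$-erasing by Gaussian noise with variance at most $36(1+\lceil\log_2M\rceil)^2r^2/\mu^2$ per coordinate.*

The proof uses the binary tree noise of Dwork et al. (2010) and Chan et al. (2011). The proposition explains why our lower bound exploits the dependence of the inverse Hessian on the deleted set.

## 5 Discussion

Continual certification has a price that no change of update, noise, or reference can remove when memory is limited. On the residual classes studied here, that price has order $Md/r$. It is bounded exactly when the increment bound has order $r/M$, which is the regime identified by Kuang and Xia (2026).

The lower bounds are worst-case results. The hard data sets contain records of high leverage and features of widely different scales, and they are not drawn from the sampling model of Kuang and Xia. We also require $p\ge4M$. Whether a polynomial gap occurs for well-conditioned independent samples remains open. We have not optimized the constants or the memory threshold (3), whose exponent is small when $q$ is comparable to $p$. Nor do we determine the exact optimum for general set-dependent bounds.

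# Supplementary material

Section S.1 states a lower bound for a lookup problem. Section S.2 embeds that problem in Huber regression. Section S.3 proves these two lemmas and the results of the main text.

## S.1 A lookup problem

Fix integers $N,s\ge1$ and $0<\mu\le1$, and set
$$
J=\lceil N/\mu^2\rceil,\qquad L=\lceil13sN^2/\mu^2\rceil. \tag{4}
$$
An instance $(\sigma,z,b)$ consists of:

- a table of vectors $\sigma_{i,v}\in\{-1,1\}^N$, for $i\in[J]$ and $v\in[L]$;
- pointers $z=(z_1,\dots,z_J)\in[L]^J$;
- an index $b\in[J]$, identifying the pointer that is revealed late.

The target is $f=\sum_{i=1}^J\sigma_{i,z_i}$. An algorithm first stores $s$ bits computed from $\sigma$, $b$, $(z_i)_{i\ne b}$, and a seed. It then computes $Y\in\mathbb R^N$ from these bits, the seed, and $(b,z)$. Let $P_{\sigma,z,b}$ be the law of $Y$.

**Lemma S.1.** *Suppose that $\mathbb E\|Y-f\|^2\le Na^2$ on every instance, where $a\ge0$. Suppose also that $P_{\sigma,z,b}\approx_\mu Q_{\sigma,z,b}$, where the mean $g(\sigma,z)$ of $Q_{\sigma,z,b}$ does not depend on $b$. Then*
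$$
a\ge\max\{1/2,\ \sqrt N/(24\mu)\}.
$$

## S.2 The hard data sets

We use three kinds of records. Deleting *address records* sets the pointers. Deleting *edge records* selects a part of the table. *Table records* transfer the selected entries to the last coordinates of the fit.

### S.2.1 Parameters and coordinates

Under the conditions of Theorem 4.1, define
$$
m=\lfloor M/2\rfloor,\quad \ell=\min\{m,\lceil r/d\rceil\},\quad K=\lfloor m/\ell\rfloor,\quad q_0=\min\{q,\lfloor p/2\rfloor\},\quad N=q_0K.
$$
These quantities satisfy
$$
m\ge M/3,\qquad r/\ell\le3d,\qquad K\ge Md/(12r),\qquad q_0\ge q/3. \tag{5}
$$
Take $J$ and $L$ from (4), and set
$$
B=(M+1)L+1,\qquad \Lambda=B^h,\qquad \Omega=ph,\qquad R=10^6\Lambda\Omega^6,
$$
$$
U=\frac{n^2}{r},\qquad \kappa=\frac{r}{100M\sqrt{q_0}},\qquad \epsilon_0=\frac{r}{10^4M^2}.
$$

Write $\beta=(\xi,w,\eta)$. The block $\xi$ has $k_0=\lfloor p/4\rfloor$ coordinates, called *registers*. The block $w$ consists of $\ell$ *chains*, each with coordinates $w_0,\dots,w_K$. The block $\eta$ consists of the last $q_0$ coordinates. Together the blocks use at most $p/4+M+p/2\le p$ coordinates. All features vanish on the remaining coordinates, which we omit.

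Associate $m$ *digits* with each pointer $i\in[J]$. Since $Jm\le qM^2/(2\mu^2)\le k_0h$, each digit can be given its own position in the base-$B$ expansion of a register, using positions $0,\dots,h-1$.

Regard $\sigma_{i,v}$ as a $q_0\times K$ matrix, and set $\sigma_{i,v}=0$ for $v\notin[L]$. For an address $\alpha\in\{0,\dots,\Lambda-1\}$, define the matrix
$$
F_k(\alpha)=\kappa\sum\sigma_{i,v}.
$$
The sum runs over the digits assigned to register $k$, where $i$ is the pointer of the digit and $v$ is its value in $\alpha$. The columns $F_{kj}(\alpha)$ have norm at most $\Phi=\kappa h\sqrt{q_0}$, and $k_0\Phi\le r\Omega$.

### S.2.2 Records

We specify each record by its *regression error* $y-x^\top\beta$, which is an affine function of $\beta$.

**Address records.** For each digit and each value $v\in[L]$, include one record. If the digit occupies position $o$ of register $k$, the record has weight $\omega=vB^o$ and regression error
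$$
-U^3-(\omega U/c_\rho)\,\xi_k .
$$
Let $W_k$ be the total weight of all these records for register $k$.

**Edge records.** Each chain has edges $0,\dots,K$. With the convention $w_{-1}=U$, edge $j$ has regression error
$$
U^2(w_{j-1}-w_j).
$$

**Table records.** For each register $k$, address $\alpha$, index $j\in[K]$, and choice of sign, include $R$ identical records with regression error
$$
4\Big(\alpha-W_k-\frac{\xi_k}{U}\Big)\mp\Big\{\frac1{2\ell U}\sum_{\text{chains}}(w_{j-1}-w_j)-\frac{F_{kj}(\alpha)^\top\eta}{R}\Big\}.
$$
The $\eta$ part of the feature vector is thus $\mp F_{kj}(\alpha)/R$.

A *hard data set* is obtained by omitting at most one address record per digit and padding to size $n$ with zero records. Records are listed in an order that does not depend on $\sigma$.

Fix a hard data set and a deleted set $S$ with $|S|\le M$. Let $A_k^0$ be the total weight of the omitted address records of register $k$. Let $A_k$ also count the deleted ones. The absent values for any digit sum to at most $(M+1)L<B$, so there are no carries between digits.

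For each chain, let $\tau$ be its smallest deleted edge, with $\tau=K+1$ if there is none. For $j\in[K]$, let $u_j$ be the fraction of chains with $\tau=j$. Define
$$
\eta(A,u)=\sum_{k=1}^{k_0}F_k(A_k)\,u .
$$

**Lemma S.2.** *Every hard data set is well defined and belongs to $\mathcal D_0(r,d)$. For every $|S|\le M$, there are $\xi^*$ and $w^*$ such that*
$$
\|\widehat\beta_S-(\xi^*,w^*,\eta(A,u))\|\le\epsilon_0,\qquad
\|\widetilde\beta_S-(\xi^*,w^*,\eta(A^0,u))\|\le\epsilon_0. \tag{6}
$$

Retraining reads the table at the new addresses. The Newton step follows the selection $u$ correctly but reads the table at the old addresses.

## S.3 Technical proofs

### S.3.1 Proof of Lemma S.1

Draw $\sigma$, $z$, and $b$ independently and uniformly. Let $P$ and $Q$ be the resulting joint laws of the instance and $Y$. Define
$$
\sigma_*=\sigma_{b,z_b},\qquad X=Y-f+\sigma_*,\qquad T=\langle X,\sigma_*\rangle .
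$$
Then $\mathbb E_P\|X\|^2\le N(a+1)^2$. We compare the means of $T$ under the two laws.

**The mean under unlearning.** Let $\mathcal W$ consist of the seed, $b$, and the pointers and table entries with $i\ne b$. Let $\mathsf s$ be the summary. Given $\mathcal W$, the vectors $\sigma_{b,1},\dots,\sigma_{b,L}$ are independent, so
$$
\sum_{v=1}^LI(\sigma_{b,v};\mathsf s\mid\mathcal W)\le s\log2 .
$$
The pointer $z_b$ is independent of $(\sigma,\mathcal W,\mathsf s)$, and $X$ is a function of $(\mathsf s,\mathcal W,z_b)$. Hence $I(\sigma_*;X)\le s\log2/L$.

Let $\Delta$ be the total variation distance between the conditional law of $\sigma_*$ given $X$ and the uniform law. Pinsker's inequality and (4) give
$$
\mathbb E_P\Delta^2\le\frac{s\log2}{2L}\le\Big(\frac{\mu}{6N}\Big)^2 .
$$
Since $|T|\le\sqrt N\|X\|$,
$$
|\mathbb E_P(T\mid X)|\le2\sqrt N\|X\|\Delta,\qquad
\mathbb E_P(T^2\mid X)\le\|X\|^2(1+N\Delta).
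$$
Apply Cauchy–Schwarz to the first bound. Apply conditional Jensen and then Hölder's inequality to the second. This yields
$$
|\mathbb E_PT|\le\frac{\mu(a+1)}3, \tag{7}
$$
$$
\|T\|_{L^{4/3}(P)}\le(\mathbb E_P\|X\|^2)^{1/2}\{\mathbb E_P(1+N\Delta)^2\}^{1/4}\le\sqrt{7N/6}\,(a+1). \tag{8}
$$

**The change of measure.** Let $\varrho=dQ/dP$. By post-processing and Jensen's inequality, convex moments of $\varrho$ on each instance are bounded by those for the Gaussian pair. Thus $\mathbb E_P\varrho^2\le e^{\mu^2}$ and
$$
\mathbb E_P(\varrho-1)^4\le e^{6\mu^2}-4e^{3\mu^2}+6e^{\mu^2}-3\le337\mu^4 .
$$
For the last step, the power series in $\mu^2$ begins with $3\mu^4$ and has nonnegative coefficients, so it suffices to evaluate it at $\mu=1$. Hölder's inequality and (8) now give
$$
|\mathbb E_QT-\mathbb E_PT|\le5\mu\sqrt N(a+1). \tag{9}
$$

**The mean under the reference.** On each instance,
$$
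\|g-f\|\le\mathbb E_P(\varrho\|Y-f\|)\le2\sqrt Na .
$$
Neither $g$ nor $f$ depends on $b$, and the average of $\sigma_*$ over $b$ is $f/J$. Since $\mathbb E\|f\|^2=JN$,
$$
\mathbb E_QT=N+\frac1J\,\mathbb E\langle g-f,f\rangle\ge N-\frac{2Na}{\sqrt J}\ge N-2\mu\sqrt Na. \tag{10}
$$
Combining (7), (9), and (10) gives
$$
N\le8\mu\sqrt N(a+1). \tag{11}
$$
Finally, $N-\mathbb E_PT=\mathbb E_P\langle f-Y,\sigma_*\rangle\le Na$. With (7), this gives $a\ge1-(a+1)/3$, so $a\ge1/2$. Hence $a+1\le3a$, and (11) proves the lemma. ∎

### S.3.2 Proof of Lemma S.2

**Size.** There are at most $JmL+M+2Rk_0K\Lambda\le10^6\Lambda^2\Omega^8$ records before padding. Since $N\le p^2/16$, conditions (3) and (4) give
$$
B\le pL\le\frac{sp^5}{18\mu^2}\le\frac{n^{1/(2h)}}{18p^7}.
$$
Also $(10^3\Omega^4)^{1/h}\le5000p^4\le18p^7$, because $h^{4/h}\le5$ and $p\ge8$. Therefore
$$
10^6\Lambda^2\Omega^8\le n, \tag{12}
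$$
and padding is possible. We have $W_k\le n\Lambda$. Every feature norm and every absolute response is at most $U^3\le(n/r)^6$.

**The retrained fit.** The objective is 1-strongly convex, so $\|\widehat\beta_S-\beta^*\|\le\|\nabla L_S(\beta^*)\|$ for any $\beta^*$. We bound
$$
\nabla L_S(\beta^*)=\beta^*-\sum_{i\notin S}\psi(y_i-x_i^\top\beta^*)\,x_i \tag{13}
$$
at $\beta^*=(\xi^*,w^*,\eta(A,u))$. Here $\xi_k^*=U(A_k-W_k)$, and on each chain
$$
w_j^*=U-U^{-3}\sum_{j'=0}^j(\tau-j')\quad(j<\tau),\qquad w_j^*=0\quad(j\ge\tau).
$$

*Address records.* Within distance one of $\beta^*$, their linear predictors have absolute value at most $2n\Lambda^2U^2\le U^3/2$, by (12). Hence $\psi=-c_\rho$ for all of them. Their contribution to the sum in (13) is $U(A_k-W_k)$ in register $k$, which cancels $\xi_k^*$.

*Edge records.* Edge $j<\tau$ has regression error $(\tau-j)/U\le1$. Retained edges $j>\tau$ have regression error zero. The edges therefore contribute $U$ to each coordinate $j<\tau$ and zero to the others. This cancels $w^*$ up to $(K+1)^2/U^3$ per coordinate.

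*Table records.* Their regression errors equal
$$
4(\alpha-A_k)\mp u_j/2 \tag{14}
$$
up to an error of at most
$$
\theta=\frac{k_0\Phi^2}{R}+\frac{(K+1)^2}{U^4}\le\frac{2\Omega^2}{R}.
$$
If $\alpha\ne A_k$, both signs have the same value of $\psi$, and their $\eta$ contributions cancel. If $\alpha=A_k$, both signs lie where $\psi$ is the identity. At the values (14), the $2R$ records then contribute $u_jF_{kj}(A_k)$. Summing over $k$ and $j$ gives $\eta(A,u)$.

Two corrections to this $\eta$ contribution remain. The error $\theta$ changes it by at most $2k_0K\Phi\theta\le4r\Omega^4/R$. The deleted table records change it by at most $4\Lambda M\Phi/R$, using the crude bound $|\psi|\le4\Lambda$. Their sum is at most $8\Lambda r\Omega^4/R$.

Outside the $\eta$ block, each table feature has norm at most $5/U$. These parts contribute at most $20n\Lambda/U$. The error left by the edges has norm at most $n\Lambda/U$. Altogether, (12) gives
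$$
\|\nabla L_S(\beta^*)\|\le\frac{8\Lambda r\Omega^4}{R}+\frac{21n\Lambda}{U}\le\frac{29r}{10^6\Omega^2}\le\epsilon_0 .
$$
This proves the first part of (6).

**The Newton update.** We first locate the regression errors at $\widehat\beta$, using the preceding result with $S=\varnothing$. Address records have errors below $-2$. Table features have norm at most one, so their errors are within $\theta+\epsilon_0<1/4$ of $4(\alpha-A_k^0)$.

For edge $j$, sum the first-order equations for $w_j,\dots,w_K$. The edge terms telescope to $U^2\psi$, evaluated at the error of edge $j$. Each chain coordinate has absolute value at most $U+1$ and receives a table contribution of absolute value at most one. Hence $|\psi|\le(K+1)(U+2)/U^2<1$, and the edge error lies in $(-1,1)$.

The Newton update minimizes the quadratic Taylor model of $L_S$, which is also 1-strongly convex. The gradient of that model is (13) with each $\psi$ replaced by its tangent line at the corresponding error at $\widehat\beta$. These tangent lines are:

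- the constant $-c_\rho$ for address records;
- the identity for edges and for table records with $\alpha=A_k^0$;
- a constant common to both signs for table records with $\alpha\ne A_k^0$.

Evaluate this gradient at $(\xi^*,w^*,\eta(A^0,u))$. The address and edge calculations are unchanged. Table errors still satisfy (14) up to $\theta$, and all table tangent values are at most $4\Lambda$ in absolute value. For $\alpha=A_k^0$, the common term $4(A_k^0-A_k)$ cancels between the two signs in the $\eta$ block. This leaves $u_jF_{kj}(A_k^0)$. The same error bounds therefore apply, which proves the second part of (6).

**The residual bounds.** Put $\bar e_S=\eta(A^0,u)-\eta(A,u)$. By (6), $\|e_S-(0,0,\bar e_S)\|\le2\epsilon_0$.

Let $t=|S|\ge1$. At most $t$ digits change, and $\|u\|_1\le\min\{1,t/\ell\}$. Thus (5) gives
$$
\|\bar e_S\|\le2\kappa\sqrt{q_0}\,t\min\{1,t/\ell\}\le\frac{3t}{50M}\min\{r,td\}.
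$$
Deleting an address record changes one digit. Deleting an edge changes $u$ by at most $2/\ell$ in the $1$-norm. Other deletions do not change $\bar e_S$. Therefore
$$
\|\bar e_S-\bar e_{S\setminus\{i\}}\|\le\frac{4\kappa\sqrt{q_0}\,t}{\ell}\le\frac{3td}{25M}.
$$
Since $\epsilon_0\le d/(10^4M)$, both inequalities in (2) follow. ∎

### S.3.3 Proof of Proposition 3.1

Write $e_t=e_{S_t}$. At a common history, the next releases of the two procedures are Gaussian with covariance $V(1-\phi_t^2)I_p$. Their means differ by $e_t-\phi_te_{t-1}$. For $t\ge2$,
$$
\frac{\|e_t-\phi_te_{t-1}\|^2}{1-\phi_t^2}
=\frac{1+\phi_t}{4(1-\phi_t)}\|e_t-e_{t-1}\|^2+\frac{1-\phi_t}{4(1+\phi_t)}\|e_t+e_{t-1}\|^2+\frac{\|e_t\|^2-\|e_{t-1}\|^2}{2}.
$$
We have $(1-\phi_t)/(1+\phi_t)=d_t/(r_{t-1}+r_t)$. Each of the first two terms is therefore at most $(r_{t-1}+r_t)d_t/4$, and the third term telescopes. Adding $\|e_1\|^2$ for the first release gives a total of at most $\mu^2V$ on every history. Adaptive composition completes the proof. ∎

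### S.3.4 Proof of Theorem 3.2

Let $B_0=(n/r)^6$. Then $\|\widehat\beta\|\le2nB_0$ and $\|\nabla^2L_\varnothing(\widehat\beta)\|\le1+nB_0^2$. Store both objects with entrywise precision $\iota$, and compute the Newton update from them and the deleted records.

The functions $\psi$ and $\psi'$ are Lipschitz. The computed retained gradient therefore has error $O(pnB_0^2\iota)$, and the computed retained Hessian has error $O(pnB_0^3\iota)$. The true retained Hessian is at least $I_p$, and the true retained gradient has norm at most $2nB_0$.

Take $\iota$ to be a sufficiently small multiple of $d/(pn^2B_0^4)$. The computed update is then within $d/2$ of $\widetilde\beta_S$. Since $d\ge r/p$, the summary uses $O(p^2\log(np/r))$ bits.

The computed update has residuals at most $2r$ and increments at most $2d$. Fresh noise with variance $4r^2/\mu^2$ certifies each release and gives $\operatorname{Pred}\le8r^2/\mu^2$. For the transcript, Proposition 3.1 gives
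$$
V=\frac{4r^2+4(M-1)rd}{\mu^2}\le\frac{8Mrd}{\mu^2}.
$$
Hence $\operatorname{Pred}\le8r^2+2V\le24Mrd/\mu^2$. ∎

### S.3.5 Proof of Theorem 4.1

**Transcript certification.** Given a lookup instance $(\sigma,z,b)$, form a hard data set with table $\sigma$. For each $i\ne b$, omit the address record of value $z_i$ from each of the $m$ digits of pointer $i$. This data set does not depend on $z_b$.

Use the following fixed path. First delete the address record of value $z_b$ from each digit of pointer $b$. Next delete edge $K$ from every chain, then edge $K-1$ from every chain, and continue down to edge $1$. This uses $m+K\ell\le M$ deletions. Complete the path with a fixed list of table records.

Consider the $K$ steps at which an edge has just been deleted from every chain. After edge $j$, the vector $u$ is the $j$th unit vector, so $\eta(A,u)$ is $\kappa m$ times column $j$ of $f$. Collect the last $q_0$ coordinates of these $K$ releases and divide by $\kappa m$. Call the result $Y\in\mathbb R^N$.

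The requests up to these steps depend only on $(b,z)$. Thus $Y$ is the output of an $s$-bit lookup algorithm. From step $m$ onwards, the retained records do not depend on $b$. Condition (1) and post-processing therefore give the reference required by Lemma S.1. By Lemma S.2, the accuracy condition of Lemma S.1 holds with
$$
a=\frac{\sqrt{q\operatorname{Pred}}+\epsilon_0}{\kappa m\sqrt{q_0}} .
$$
The denominator is at least $r/300$, so $\epsilon_0$ contributes less than $1/4$. Lemma S.1 gives $a\ge1/2$ and $a\ge\sqrt N/(24\mu)$. Consequently,
$$
\sqrt{q\operatorname{Pred}}\ge\frac r{300}\cdot\frac a2\ge\frac{r\sqrt{q_0K}}{14400\,\mu}.
$$
By (5), $\operatorname{Pred}\ge cMrd/\mu^2$ with $c=86400^{-2}$.

**Separate certification.** Apply the same construction with $d$ replaced by $r/M$, noting that $\mathcal D_0(r,r/M)\subseteq\mathcal D_0(r,d)$. Now $K=1$, so the argument uses the certificate of only one release. It gives $\operatorname{Pred}\ge cr^2/\mu^2$. ∎

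### S.3.6 Proof of Proposition 4.3

For (i), use the reduction above and take $Q_{\sigma,z,b}=P_{\sigma,z,1}$. Erasure at step $m$ gives $P_{\sigma,z,b}\approx_\mu Q_{\sigma,z,b}$, so Lemma S.1 applies.

For (ii), clip every coordinate of $Y$ to $[-J,J]$ under both laws. Clipping does not increase the distance to $f$, and the clipped reference mean $g$ does not depend on $b$. Bounds (7) and (8) still hold. Moreover, $|T|\le2JN$ and $\delta\le1/(16J)$.

Apply the $(\epsilon,\delta)$ inequalities to the positive and negative parts of $T$, and to $\|Y-f\|$. This gives
$$
|\mathbb E_QT-\mathbb E_PT|\le(e^\epsilon-1)\mathbb E_P|T|+4\delta JN\le2\epsilon\sqrt N(a+1)+N/4,
$$
$$
\|g-f\|\le e^\epsilon\sqrt Na+2\delta J\sqrt N\le3\sqrt N(a+1).
$$
The calculation in (10) now gives $\mathbb E_QT\ge N-3\epsilon\sqrt N(a+1)$. Together with (7), these bounds imply (11) with $\mu=\epsilon$. The rest of the proof is unchanged. ∎

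### S.3.7 Proof of Proposition 4.4

Let $H=1+\lceil\log_2M\rceil$. Attach an independent $N(0,36Hr^2\mu^{-2}I_p)$ vector to each dyadic interval of time steps. At step $t$, add the vectors in the dyadic decomposition of $\{1,\dots,t\}$. There are at most $H$ of them, which gives the stated variance.

Consider two data sets and paths as in the definition of erasure. Let $\nu_\tau$ be the difference of their updates at step $\tau$. For $t>\tau$, let $\nu_t$ be the change in this difference at step $t$, and set $\nu_t=0$ otherwise.

After any subset of the later deletions, both updates are within $r$ of the same retrained estimator. Additivity therefore gives
$$
\Big\|\nu_\tau+\sum_{t\in E}\nu_t\Big\|\le2r\qquad\text{for every }E\subseteq\{\tau+1,\dots,M\}.
$$
A signed sum of the $\nu_t$ equals $\pm\nu_\tau$ plus a difference of two such vectors, so its norm is at most $6r$.

Write $\nu_I=\sum_{t\in I}\nu_t$. Assigning independent random signs to the intervals at one dyadic level and taking expectations gives $\sum_I\|\nu_I\|^2\le36r^2$ at that level.

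Shifting the Gaussian vector of each interval $I$ by $\nu_I$ turns one sequence $(Y_\tau,\dots,Y_M)$ into the other. Over all $H$ levels, this shift has squared standardized length at most $\mu^2$. Post-processing gives $\mu$-erasure. ∎
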